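\documentclass[11pt]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ket}[1]{\vert #1 \rangle}
\newcommand{\abs}[1]{\vert #1 \vert}
\newcommand{\sfA}{\mathsf{A}}
\newcommand{\sfB}{\mathsf{B}}
\newcommand{\din}{\operatorname{in}}
\newcommand{\dout}{\operatorname{out}}

\begin{document}
\sloppy

\title{\Large\textbf{Arbitrary Quantum Operations at the Multi-Cast Rate\\
in Networks with Free Classical Communication}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kobayashi, Le~Gall, Nishimura, and R\"otteler showed that, when classical communication is free, a network of noiseless quantum channels whose graph allows classical multi-cast can teleport the state of its $k$ sources to any $k$ targets in any order.
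This paper asks whether that reordering can be replaced by an arbitrary joint quantum operation without loss of rate, and proves that it can.
Under the same assumptions, two uses of the network perfectly implement any two operations from $k$ qudits to $k$ qudits, provided that both deliver their outputs to the same places.
The operations and the places may be chosen after all nodes other than the targets have finished.
The operations cannot in general be treated one at a time: on some multi-cast networks almost every single unitary already needs both uses.
It is also proved that, if inputs and outputs may lie anywhere in a set of terminals of edge-connectivity~$\lambda$, the worst-case rate of perfect $k$-qudit operations is exactly $\lambda/k$ per use.
\end{abstract}

\section{Introduction}

Take a directed network $G=(V,E)$ in which every edge is a noiseless channel for one $d$-dimensional quantum system, or qudit.
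The nodes start without entanglement and may exchange classical messages at no cost.
Each of $k$ sources holds one qudit, and a set $T\subseteq V$ of targets is given.
Suppose that the classical network with the same graph can multi-cast one symbol from every source to all of $T$.
Kobayashi, Le~Gall, Nishimura, and R\"otteler~\cite{KLNR} proved that, for a suitable $d$, one use of the quantum network then teleports the joint state of the sources to any $k$ targets, in an order that may be named afterwards.
The network thus applies a permutation of the user's choice.

Classical multi-cast gives far more than permutations.
Every target learns the whole input, so the targets can output their shares of any function of it.
A quantum state cannot be copied to all targets, but this consequence of multi-cast has a quantum counterpart, and it is the question of this paper:
\emph{can a multi-cast network apply an arbitrary quantum operation to the $k$ qudits in transit, at the rate of one operation per use?}

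Half of that rate is easy to reach.
One use gathers the inputs at a target, which applies the operation, and a second use distributes the outputs.
At the full rate there is an obstacle.
The node that computes has to receive $k$ qudits and send out about $k$ more, while the hypothesis guarantees only $k$ edges at a target.
Spreading the computation over several nodes does not remove the obstacle.
Theorem~\ref{th:lower} exhibits multi-cast networks on which almost every unitary needs two full uses, whatever the protocol.

The answer to the question is nevertheless yes, because two uses always suffice for \emph{two} operations with a common placement of the outputs (Theorem~\ref{th:main}).
The protocol has four steps.
(i) The first batch of inputs is teleported to an arbitrary target~$a$.
(ii) Bell measurements at the other nodes move the second batch into $T$ and leave a well-connected graph of EPR pairs among the targets.
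(iii) Once the places of the outputs are announced, a second target~$b$ is selected, and the second batch is gathered there.
(iv) The nodes $a$ and $b$ apply one operation each and teleport the outputs.
The main point is the existence of a node~$b$ for which all this traffic fits into the network.
It follows from a counting argument about cuts (Lemma~\ref{lem:hub}).

After step~(ii) only the targets are active, and each of them stores $2k$ qudits, as it would after two runs of the protocol of~\cite{KLNR}.
No finite field is involved, so every $d\geq2$ is allowed.
The same lemma also gives a max-flow min-cut theorem for computation among a set of terminals (Theorem~\ref{th:capacity}).
In the worst case over placements, an arbitrary operation on $k$ qudits has the same rate as sending $k$ qudits across the smallest cut between terminals.

\paragraph{Related work}
The closest quantum result is due to Akibue and Murao~\cite{AM}.
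They implemented every two-qubit unitary in one use of the butterfly network or the grail network, with free classical communication, and they studied which unitaries pass through cluster networks.
Theorem~\ref{th:main} attains this rate on every multi-cast network, for every $k$ and~$d$.
Theorem~\ref{th:lower} shows that the single-use statement does not extend, even to the butterfly with $d\geq7$.
Soeda, Kinjo, Turner, and Murao~\cite{SKTM} considered two-qubit unitaries on the butterfly when classical communication is not free.
Kato, Murao, and Owari~\cite{KMO} treat one particular operation over multi-cast networks, namely optimal cloning.

Leung, Oppenheim, and Winter~\cite{LOW} used the fact that free classical communication reverses a quantum channel, which links these problems to routing in undirected graphs.
Langberg and M\'edard~\cite{LM} conjectured that a multi-cast network, with its directions ignored, can fractionally route one unit from each source to a prescribed target.
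This was recently proved by Cai, Han, Yang, and Zang~\cite{CHYZ} and by Liu, Li, and Li~\cite{LLL}, in both cases through linear programming duality.
The latter paper states the theorem under a weaker, undirected hypothesis and, like the present one, removes nodes by splitting off edges.
Such a routing implements permutations, but it need not bring the qudits together anywhere.
Here all $k$ routes of a batch pass through one common node, and under the multi-cast hypothesis this additional requirement turns out to cost nothing.
The classical tools used below are the splitting-off theorem of Lov\'asz~\cite{Lov} and the two-commodity flow theorem of Hu~\cite{Hu} and of Rothschild and Whinston~\cite{RW}.

\section{Preliminaries}

\subsection{Quantum Operations over a Network}

An edge of integral capacity is represented by parallel edges, and directed cycles are allowed.
In one \emph{use} of the network, each edge transmits one qudit.
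Local operations and classical communication (LOCC) are free, and protocols have finitely many rounds and outcomes.

An \emph{EPR pair} is the state $d^{-1/2}\sum_{x=0}^{d-1}\ket{x}\ket{x}$.
A transmission over an edge can create an EPR pair between its ends.
Conversely, an EPR pair transmits one qudit in either direction by teleportation~\cite{BBC}, which takes a Bell measurement and a Pauli correction.
Hence $n$ uses of the network are equivalent to LOCC with $n$ EPR pairs on each edge.

\begin{definition}
An \emph{operation} is a completely positive trace-preserving map from $k$ qudits to $k$ qudits.
A \emph{placement} assigns a node to each of the $k$ inputs and each of the $k$ outputs, with repetitions allowed.
The numbers of inputs and outputs assigned to $v$ are written $\mu(v)$ and $\nu(v)$.
A protocol \emph{implements} operations $\Phi_1,\ldots,\Phi_m$ with a given placement if it realizes exactly the map $\Phi_1\otimes\cdots\otimes\Phi_m$, where each of the $m$ batches of inputs and outputs is located according to that placement.
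\end{definition}

The batches may be entangled with each other and with outside systems.
A reordering of the outputs can be absorbed into an operation, so the order may differ from batch to batch.

\subsection{Conventions on Multi-Cast and Cuts}

Let $s_1,\ldots,s_k$ be the sources, and let $G^+$ be $G$ with a new node $\sigma$ and one edge from $\sigma$ to each $s_i$.
The \emph{multi-cast condition} says that, for every $t\in T$, there are $k$ edge-disjoint directed paths from $\sigma$ to $t$ in $G^+$.
This is the min-cut condition that characterizes classical multi-cast of one symbol per source and per use~\cite{ACLY}.

From now on, a \emph{graph} is a finite undirected multigraph, and loops are deleted whenever they arise.
For a set $X$ of nodes of a graph $H$, let $c_H(X)$ be the number of edges with exactly one end in~$X$.
The graph is \emph{even} if all its degrees are even.
It is \emph{$\ell$-edge-connected} if $c_H(X)\geq\ell$ for every nonempty proper subset $X$ of its nodes.
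A set $X$ \emph{separates} a set $W$ if both $W\cap X$ and $W\setminus X$ are nonempty.
For a function $w$ on nodes, $w(X)=\sum_{v\in X}w(v)$.
The symbol $[P]$ is $1$ if $P$ holds and $0$ otherwise.

To \emph{split off} two edges $uv$ and $vu'$ at $v$ is to replace them by one edge $uu'$.
This preserves the parity of every degree and never increases a degree.
We use the following theorem of Lov\'asz~\cite{Lov}, which is also a case of Mader's theorem~\cite{Mad}:
\emph{at any node $v$ of positive degree in an even graph, some two edges can be split off without changing the maximum number of edge-disjoint paths between any two nodes other than $v$.}
Applying it repeatedly and deleting isolated nodes outside $W$ gives the following lemma, by Menger's theorem.

\begin{lemma}\label{lem:split}
Let $W$ be a set of at least two nodes of an even graph $H$, and suppose that $c_H(X)\geq2k$ whenever $X$ separates $W$.
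Then a sequence of splittings at nodes outside $W$ turns $H$ into an even $2k$-edge-connected graph with node set $W$.
\end{lemma}

\section{Computing through Networks}

The first lemma finds the second computing node.
The first one, $a$, may be prescribed.

\begin{lemma}\label{lem:hub}
Let $H$ be a $2k$-edge-connected graph with node set $W$, and let $w\colon W\to\mathbb{Z}_{\geq0}$ satisfy $w(W)=2k$.
For every $a\in W$ there is a node $b\in W$, possibly equal to $a$, such that
\[
c_H(X)\geq 2w(W\setminus X)\qquad\text{for every $X\subseteq W$ containing $a$ and $b$.}
\]
\end{lemma}

\begin{proof}
Call $X$ \emph{deficient} if $a\in X$ and
\begin{equation}\label{eq:deficient}
c_H(X)+2w(X)<4k.
\end{equation}
If no node $b$ has the stated property, then every node lies in a deficient set.
Choose deficient sets $X_1,\ldots,X_r$ that cover $W$, with $r$ as small as possible.
The set $W$ itself is not deficient, so $r\geq2$.
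For $v\in W$ let $I(v)=\{i: v\in X_i\}$, which is nonempty, and define
\[
P_i=\{v: I(v)=\{i\}\}\quad(1\leq i\leq r),
\qquad
L_j=\{v:\abs{I(v)}\geq j\}\quad(3\leq j\leq r).
\]
Each $P_i$ is nonempty by the minimality of $r$, and it does not contain $a$ because $\abs{I(a)}=r\geq2$.
Each $L_j$ contains $a$ and is disjoint from $P_1$.
So these $2r-2$ sets are nonempty proper subsets of $W$, and each has $c_H\geq2k$.

We claim that
\begin{equation}\label{eq:count}
\sum_{i=1}^r c_H(X_i)\ \geq\ \sum_{i=1}^r c_H(P_i)+\sum_{j=3}^r c_H(L_j).
\end{equation}
Consider an edge $uv$ with $\abs{I(u)}\leq\abs{I(v)}$.
It contributes $\abs{I(u)\mathbin{\triangle}I(v)}$ to the left side, and this is at least $\abs{I(v)}-\abs{I(u)}$.
There are three cases for its contribution to the right side.
\begin{itemize}
\item If $\abs{I(u)}=\abs{I(v)}=1$, the edge crosses no $L_j$.
It crosses two of the $P_i$ if $I(u)\neq I(v)$ and none otherwise, so it contributes equally to both sides.
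\item If $\abs{I(u)}=1<\abs{I(v)}$, it crosses one of the $P_i$ and $\abs{I(v)}-2$ of the $L_j$.
The total is $\abs{I(v)}-\abs{I(u)}$.
\item If $\abs{I(u)}\geq2$, it crosses no $P_i$ and exactly $\abs{I(v)}-\abs{I(u)}$ of the $L_j$.
\end{itemize}
This proves~\eqref{eq:count}.
Since the $X_i$ cover $W$, we also have $\sum_i w(X_i)\geq2k$.
Therefore
\[
\sum_{i=1}^r\bigl(c_H(X_i)+2w(X_i)\bigr)\ \geq\ (2r-2)\cdot2k+4k\ =\ 4kr,
\]
which contradicts~\eqref{eq:deficient}.
\end{proof}

The next lemma turns this inequality into paths.
It is an application of the two-commodity flow theorem~\cite{Hu,RW}.
For completeness we include the known sum-and-difference proof of that theorem (see~\cite{Sak,Sey}) in the form needed here.

\begin{lemma}\label{lem:paths}
Let $H$, $w$, $a$, and $b$ be as in Lemma~\ref{lem:hub}, and assume that $H$ is even.
Let $J$ be a set of edges incident with $a$, and let $j(v)$ be the number of edges of $J$ joining $a$ to $v$, so that $j(a)=0$.
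Assume that $j(v)\leq w(v)$ for all $v$.
Then $H-J$ contains a family of pairwise edge-disjoint paths consisting of $w(v)-j(v)$ paths from $v$ to $a$ and $w(v)$ paths from $v$ to $b$, for every $v\in W$.
Paths from a node to itself are empty.
\end{lemma}

\begin{proof}
Define $p(v)=w(v)-j(v)$ for $v\neq a$, and choose $p(a)$ so that $p(W)=0$.
Define $q(v)=w(v)-2k[v=b]$, so that $q(W)=0$.
We first check that
\begin{equation}\label{eq:cut}
\abs{p(Y)}+\abs{q(Y)}\leq c_{H-J}(Y)\qquad\text{for all }Y\subseteq W.
\end{equation}
Both sides are unchanged when $Y$ is complemented, so assume $a\notin Y$.
Then $\abs{p(Y)}=w(Y)-j(Y)$ and $c_{H-J}(Y)=c_H(Y)-j(Y)$.
If $b\notin Y$, then $\abs{q(Y)}=w(Y)$, and~\eqref{eq:cut} is Lemma~\ref{lem:hub} for $X=W\setminus Y$.
If $b\in Y$, then $\abs{q(Y)}=2k-w(Y)$, and~\eqref{eq:cut} reads $2k\leq c_H(Y)$, which holds by edge-connectivity.

Fix a reference orientation of $H-J$.
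By~\eqref{eq:cut} and the integral max-flow min-cut theorem, there are flows $g^+$ and $g^-$ with values in $\{-1,0,1\}$ whose net outflows at the nodes are $p+q$ and $p-q$, respectively.
For $v\neq a$,
\[
p(v)\pm q(v)\equiv j(v)\equiv\deg_{H-J}(v)\pmod 2.
\]
The two outer terms are congruent at $a$ as well, since both have an even sum over $W$.
Hence the edges on which $g^+$ vanishes form an even graph, which is an edge-disjoint union of cycles.
Sending one unit around each of these cycles does not change the net outflows.
We may thus assume that $g^+$ takes only the values $\pm1$, and likewise for $g^-$.

Now $(g^++g^-)/2$ and $(g^+-g^-)/2$ take values in $\{-1,0,1\}$, have disjoint supports, and have net outflows $p$ and $q$.
The only possible sink of the first flow is $a$, and that of the second is $b$.
Decomposing both flows into paths and cycles gives the required paths.
\end{proof}

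To translate these facts into a protocol, we record the state of the network by a graph on $V\cup\{\sigma\}$.
An edge $uv$ with $u,v\in V$ stands for an EPR pair shared by $u$ and $v$.
An edge $\sigma v$ stands for one particular input qudit, currently held by $v$.
Splitting off at a node $v\in V$ then has two physical forms.

\begin{description}
\item[Swapping]
For $u,u'\in V$, the edges $uv$ and $vu'$ are replaced by $uu'$ when $v$ teleports its half of the first EPR pair through the second.
If $u=u'$, the resulting local pair is discarded.
\item[Forwarding]
For $u\in V$, the edges $\sigma v$ and $vu$ are replaced by $\sigma u$ when $v$ teleports the input qudit to $u$.
\end{description}

Splitting off two edges that both lead to $\sigma$ would lose two inputs, and the proof shows that this never occurs.
We can now state the main result.

\begin{theorem}\label{th:main}
Let $d\geq2$, and let $G$ be a network with sources $s_1,\ldots,s_k$ and a nonempty target set $T$ that satisfies the multi-cast condition.
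With free classical communication, two uses of $G$ implement any two operations $\Phi_1,\Phi_2$, for any common placement that has the $i$th input at $s_i$ and all outputs in $T$.

Moreover, the protocol has a first phase that depends neither on the operations nor on the places of the outputs.
After this phase each target holds $2k$ qudits, and the rest of the protocol is LOCC among the targets.
\end{theorem}

\begin{proof}
We may assume that every target has exactly $k$ incoming edges and no outgoing edge in $G^+$.
To arrange this, attach to each $t\in T$ a new node $t'$ by $k$ edges from $t$ to $t'$, and take the new nodes as targets.
The multi-cast condition is preserved, and $t$ can simulate $t'$ and the new edges locally.

Let $\sfA_i$ and $\sfB_i$ be the qudits of the first and second batch at $s_i$.
Use the network twice to create two EPR pairs on each edge.
The state is then recorded by the graph obtained from $G^+$ by doubling every edge and forgetting directions.

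\emph{First phase.}
Fix $a\in T$ and $k$ edge-disjoint directed paths from $\sigma$ to $a$ in $G^+$, and let $F$ be the set of their edges.
Each of the $k$ edges leaving $\sigma$ starts exactly one of these paths.
Forward $\sfA_1,\ldots,\sfA_k$ to $a$ along them.
In the resulting graph $H_0$, one copy of each path has been replaced by a direct edge $\sigma a$.
Thus $H_0$ is even, and $\sigma$ and all targets have degree $2k$.

For $X\subseteq V$, let $\din(X)$ and $\dout(X)$ count the edges of $G^+$ that enter and leave $X$, and let $\din_F(X)$ and $\dout_F(X)$ count those in $F$.
Since $\sigma\notin X$, we have $\din_F(X)-\dout_F(X)=k[a\in X]$.
Consequently
\begin{align*}
c_{H_0}(X)
&=2\din(X)+2\dout(X)-\din_F(X)-\dout_F(X)+k[a\in X]\\
&=2\din(X)+2\bigl(\dout(X)-\dout_F(X)\bigr)\ \geq\ 2\din(X).
\end{align*}
If $X$ meets $T$, the multi-cast condition gives $\din(X)\geq k$.
In any cut that separates $T\cup\{\sigma\}$, the side without $\sigma$ meets $T$.
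So every such cut has at least $2k$ edges in $H_0$.

By Lemma~\ref{lem:split}, splittings at the nodes of $V\setminus T$ turn $H_0$ into an even $2k$-edge-connected graph $H_1$ on $T\cup\{\sigma\}$.
Degrees never increase, so every node of $H_1$ has degree exactly $2k$.
In particular no splitting paired two edges leading to $\sigma$, as that would have lowered the degree of $\sigma$.
All the splittings can therefore be carried out by swapping and forwarding.
This ends the first phase.
Each target holds $2k$ qudits, the whole first batch is at $a$, and the second batch lies in $T$.
Let $\beta(t)$ be the number of qudits of the second batch at $t$.

\emph{Second phase.}
The operations and the places of the outputs are now announced.
Let $H$ be the graph on $T$ obtained from $H_1$ by merging $\sigma$ into $a$.
It is even and $2k$-edge-connected.
Let $J$ consist of the edges of $H$ that come from edges $\sigma t$ with $t\neq a$.
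Then $j(t)=\beta(t)$ for $t\neq a$, and the edges of $H-J$ are exactly the available EPR pairs.

Put $w=\beta+\nu$, so that $w(T)=2k$ and $j\leq w$.
Lemmas~\ref{lem:hub} and~\ref{lem:paths} give a target $b$ and pairwise edge-disjoint paths in $H-J$, of which $\nu(t)$ join $t$ to $a$ for each $t\neq a$, and $\beta(t)+\nu(t)$ join $t$ to $b$ for each $t\neq b$.
The node $a$ applies $\Phi_1$ and teleports the outputs along the paths of the first kind.
Each $t\neq b$ teleports its qudits of the second batch to $b$ along $\beta(t)$ paths of the second kind.
Finally $b$ applies $\Phi_2$ and teleports the outputs along the remaining paths.
Teleportation realizes the identity channel exactly, so the overall map is $\Phi_1\otimes\Phi_2$.
\end{proof}

The inputs need not be present during the first phase.
A source can submit halves of two local EPR pairs instead, and teleport its inputs through them later.

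The same lemmas determine the exact rate in a second model, where there is no distinction between sources and targets and no multi-cast hypothesis.

\begin{theorem}\label{th:capacity}
Let $T$ be a set of at least two nodes of a network with free classical communication.
Let $\lambda$ be the smallest number of edges, counted in both directions, in a cut that separates $T$.
For positive integers $N$ and $M$, the following are equivalent.
\begin{enumerate}
\item[(a)] For every placement with all inputs and outputs in $T$, any $2M$ operations can be implemented with $2N$ uses of the network.
\item[(b)] $Mk\leq N\lambda$.
\end{enumerate}
The best number of operations per use that can be guaranteed for all operations and all such placements is exactly $\lambda/k$.
\end{theorem}

\begin{proof}
Take $t,t'\in T$ on opposite sides of a smallest cut.
Place all inputs at $t$ and all outputs at $t'$, and let every operation be the identity.
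If $n$ uses implement $m$ such operations, then $t$ and $t'$ can create a state of Schmidt rank $d^{mk}$.
The EPR pairs have Schmidt rank $d^{n\lambda}$ across the cut, and LOCC cannot increase it.
Hence $mk\leq n\lambda$.
This proves that (a) implies (b), and that the rate is at most $\lambda/k$.

Conversely, assume (b).
Group the operations into two tensor products, each acting on $k'=Mk$ qudits.
The EPR pairs from $2N$ uses form an even graph in which every cut separating $T$ has at least $2N\lambda\geq2k'$ edges.
By Lemma~\ref{lem:split}, swapping reduces it to an even $2k'$-edge-connected graph on $T$.
Apply Lemmas~\ref{lem:hub} and~\ref{lem:paths} with $k'$ in place of $k$, any $a\in T$, $w=M(\mu+\nu)$, and $J=\emptyset$.
The paths to $a$ gather the inputs of the first group and distribute its outputs, and the paths to $b$ do the same for the second group.
This proves (a).
If $\lambda>0$, the choice $N=k$ and $M=\lambda$ attains the rate $\lambda/k$.
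\end{proof}

It remains to explain why Theorem~\ref{th:main} treats two operations together.
Let $K_{k,k}$ be the network with $k$ sources, $k$ targets, and one edge from every source to every target.
It satisfies the multi-cast condition, as does the butterfly network of Section~\ref{sec:example}.
The proof below is the usual parameter count for tensor networks.

\begin{theorem}\label{th:lower}
Place one input at each source and one output at each target.
In each of the following situations, the unitaries on $k$ qudits that can be implemented exactly, with free classical communication, form a set of Haar measure zero.
\begin{enumerate}
\item[(a)] The network is $K_{k,k}$, each edge transmits one system of dimension less than $d^2$, and $2kd\,(1-d^{-2})^k<1$.
For every $d$ this inequality holds for all large $k$, and for qubits it holds for $k\geq15$.
\item[(b)] The network is $K_{k,k}$, it is used once, $d=2$, and $k\geq5$.
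\item[(c)] The network is the butterfly, it is used once, and $d\geq7$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that each edge transmits a system of dimension at most $D$.
Any protocol can be simulated by LOCC with one maximally entangled pair of dimension $D$ on each edge.
An LOCC map has Kraus operators of the product form $\bigotimes_{v}R_v$, where $R_v$ maps the edge systems and inputs at $v$ to the outputs at $v$.
Together the matrices $R_v$ have
\[
m=\sum_{v\in V}D^{\deg(v)}\,d^{\mu(v)+\nu(v)}
\]
entries, where $\deg(v)$ counts the edges at $v$ in both directions.
Applying $\bigotimes_v R_v$ to the entangled pairs leaves a $d^k\times d^k$ matrix $\Gamma(R)$, which is a Kraus operator of the implemented map.
The entries of $\Gamma(R)$ are fixed polynomials in the $m$ entries of the $R_v$.
If the implemented map is a unitary $U$, all its Kraus operators are multiples of $U$, and at least one is nonzero.
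After rescaling one $R_v$, we see that $U$ lies in the image of $\Gamma$.

Suppose that $m<d^{2k}$.
Then the $d^{2k}$ entries of $\Gamma$ are algebraically dependent, so some nonzero polynomial $Q$ vanishes on the image of $\Gamma$.
This polynomial does not vanish on the whole unitary group.
Otherwise the entire function $Z\mapsto Q(e^{iZ})$ would vanish on all Hermitian matrices and hence on all complex matrices, and $Q$ would vanish on a neighborhood of the identity.
The unitary group is a connected real-analytic manifold, so the zeros of $Q$ in it have Haar measure zero.

For $K_{k,k}$ we have $m=2kdD^k$.
With $D=d^2-1$, the inequality $m<d^{2k}$ is the one assumed in~(a).
For qubits it reads $4k<(4/3)^k$, which holds for $k\geq15$.
With $D=d=2$ it reads $4k<2^k$, which gives~(b).
For the butterfly with $D=d$, each of the six nodes contributes $d^3$, and $6d^3<d^4$ gives~(c).
\end{proof}

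Two uses transmit a system of dimension exactly $d^2$ over each edge.
On the networks in~(a), the smallest uniform edge dimension that suffices for one typical unitary is therefore already enough for two.

\section{Example: Two Operations on the Butterfly}\label{sec:example}

The butterfly has sources $s_1,s_2$, internal nodes $n_1,n_2$, targets $t_1,t_2$, and the seven directed edges
\[
s_1t_1,\quad s_1n_1,\quad s_2t_2,\quad s_2n_1,\quad n_1n_2,\quad n_2t_1,\quad n_2t_2.
\]
Here $k=2$, and two uses create fourteen EPR pairs.
With $a=t_1$, the first phase of Theorem~\ref{th:main} can be carried out as follows.

\begin{center}
\begin{tabular}{lll}
\hline
Action & Path & Result\\
\hline
forward $\sfA_1$ & $s_1,t_1$ & $\sfA_1$ at $t_1$\\
forward $\sfA_2$ & $s_2,n_1,n_2,t_1$ & $\sfA_2$ at $t_1$\\
forward $\sfB_1$ & $s_1,n_1,n_2,t_2$ & $\sfB_1$ at $t_2$\\
forward $\sfB_2$ & $s_2,t_2$ & $\sfB_2$ at $t_2$\\
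swap & $t_1,s_1,n_1,s_2,t_2$ & an EPR pair between $t_1$ and $t_2$\\
swap & $t_1,n_2,t_2$ & an EPR pair between $t_1$ and $t_2$\\
\hline
\end{tabular}
\end{center}

Every edge occurs in exactly two rows.
Each target now holds four qudits, namely a complete batch and halves of two EPR pairs.

In the second phase one can take $b=t_2$.
The node $t_1$ applies $\Phi_1$ to $(\sfA_1,\sfA_2)$, and $t_2$ applies $\Phi_2$ to $(\sfB_1,\sfB_2)$.
Then $t_1$ teleports $\nu(t_2)$ outputs to $t_2$, and $t_2$ teleports $\nu(t_1)$ outputs to $t_1$.
Since $\nu(t_1)+\nu(t_2)=2$, the two EPR pairs suffice for every placement of the outputs.

No higher rate can be guaranteed on this network.
Only two edges join $\{s_1,t_1\}$ to the other nodes.
The operation that sends the input of $s_1$ to $t_2$ and the input of $s_2$ to $t_1$ can create two EPR pairs across this cut.
By the Schmidt rank argument of Theorem~\ref{th:capacity}, $m$ such operations need at least $m$ uses.

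\section{Conclusions}

With free classical communication, the multi-cast condition allows a quantum network to apply arbitrary operations to the qudits of its sources at the rate of one operation per use.
The operations are processed in pairs with a common placement, and in general they cannot be processed singly at this rate.
Apart from the two operations themselves, the protocol needs only EPR pairs, Bell measurements, and Pauli corrections.

The multi-cast condition is sufficient but not necessary.
When the outputs may be placed anywhere in $T$, the Schmidt rank argument imposes only an undirected condition: every cut that separates $T$ has at least $k$ edges, and every set disjoint from $T$ has at least as many boundary edges as it has sources.
This condition suffices for plain transmission at rate one~\cite{LLL}.
By Theorem~\ref{th:capacity} it also suffices for arbitrary operations when all sources belong to $T$.
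Whether it suffices for arbitrary operations with sources outside $T$ is not settled here.

\end{document}
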